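# A SHORT PROOF OF THE DE KLERK–PASECHNIK LIFTING BOUND VIA GREEDY COLORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk and Pasechnik [*SIAM J. Optim.*, 12 (2002), pp. 875–892] associated with every finite graph $G$ two hierarchies of upper bounds on its stability number $\alpha(G)$, one linear and one semidefinite. Their main theorem states that both bounds round down to $\alpha(G)$ after $\alpha(G)^2$ liftings. We give a short, self-contained proof, consisting of a greedy coloring, the expansion of a product, and a cancellation of digits in base $\alpha(G)$. It uses neither Pólya's theorem nor the Motzkin–Straus theorem, and it computes no multinomial coefficient. The argument also yields the refinements of Peña, Vera, and Zuluaga [*SIAM J. Optim.*, 18 (2007), pp. 87–105], namely the exact value of every linear bound and the sharp rounding threshold $\alpha(G)^2-1$ for these bounds.

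**Key words.** stability number, copositive cone, linear programming, lifting, greedy coloring, Turán's theorem

**AMS subject classifications.** 05C69, 05C35, 90C05, 90C22

## 1. Introduction.

Certificates of nonnegativity for polynomials are a standard source of bounds in combinatorial optimization. Building on work of Parrilo [7], de Klerk and Pasechnik [4] used two such certificates to bound the stability number $\alpha(G)$. After $r$ liftings, nonnegativity of coefficients gives a linear programming (LP) bound $\zeta^{(r)}(G)$, and sums of squares give a semidefinite programming (SDP) bound $\vartheta^{(r)}(G)$. Their main result [4, Theorem 4.1] is that both bounds have integer part $\alpha(G)$ once $r\ge\alpha(G)^2$.

The original proof first minimizes a quadratic form over the simplex, which amounts to proving the Motzkin–Straus theorem [6]. It then applies the effective Pólya theorem of Powers and Reznick [9] to a suitable perturbation of that form.

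Bomze and de Klerk [2] made the second step elementary. By computing with multinomial coefficients, they described the LP certificate through inequalities indexed by integer vectors. Peña, Vera, and Zuluaga [8] solved the resulting integer quadratic problem. They obtained a closed form for $\zeta^{(r)}(G)$, which shows that the exact threshold is $\alpha(G)^2-1$. These are the simplest earlier routes known to us. Each needs both the coefficient formula and the minimum of a quadratic form, over the simplex or over a grid in it.

Baek and Vargas [1] recently proved the conjecture from [4] that $\vartheta^{(\alpha(G)-1)}(G)=\alpha(G)$. This supersedes the SDP part of the theorem, but gives no upper bound on $\zeta^{(r)}(G)$.

In this paper we dispense with both the coefficient formula and the quadratic minimization. We expand the relevant polynomial over sequences of vertices and leave like terms uncollected. The sign of a term is determined by the number of pairs of equal or adjacent vertices in its sequence, and a greedy coloring bounds this number from below. The threshold appears because $\alpha(G)^2$ is the first integer whose quotient on division by $\alpha(G)$ exceeds every possible remainder.

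The two tools have earlier sources. The expansion over sequences is the tensor symmetrization used by Dong [3] and by Kuryatnikova and Vera [5]; the convergence proofs in [5] go on to invoke [9] and [6]. The counting inequality is a form of Turán's theorem [10], and our proof of it is a version of the classical argument that removes maximal stable sets one after another. Our contribution is the direct derivation of the lifting bound from these two ideas. No outside result is used in the proofs. The complete proof of the main theorem consists of Lemma 2.1, Lemma 3.1, and Section 4.1.

### 1.1. Preliminaries.

**Stable sets.** Throughout, $G=(V,E)$ is a simple graph on $V=\{1,\dots,n\}$, $n\geq 1$, with adjacency matrix $A$. A set of pairwise nonadjacent vertices is *stable*, and $\alpha=\alpha(G)$ is the largest size of such a set.

**The two hierarchies.** Let $e$ be the all-one vector. For variables $z=(z_1,\dots,z_n)$, put

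$$s=e^Tz,\qquad q=z^T(I+A)z .$$

Thus $q$ is the sum of $z_uz_v$ over all ordered pairs $(u,v)$ of equal or adjacent vertices. For $\lambda\in\mathbb R$ and an integer $r\ge0$, the *lifted polynomial* is

$$F^{(r)}_\lambda(z)=(\lambda q-s^2)\,s^r .$$

The bounds of [4] are

$$\begin{aligned}
\zeta^{(r)}(G)&=\inf\{\lambda:\ F^{(r)}_\lambda \text{ has no negative coefficient}\},\\
\vartheta^{(r)}(G)&=\inf\{\lambda:\ F^{(r)}_\lambda(x_1^2,\dots,x_n^2)\text{ is a sum of squares of polynomials}\},
\end{aligned}$$

where $\inf\emptyset=\infty$. In the notation of [4], the two conditions say that $\lambda(I+A)-ee^T$ lies in $\mathcal C_n^r$ and in $\mathcal K_n^r$, respectively.

We will also use the two sums

$$N_r=\sum_{t=0}^{r+1}t=\binom{r+2}{2},\qquad m_r=\sum_{t=0}^{r+1}\Big\lfloor \frac t\alpha\Big\rfloor .$$

## 2. Counting conflicts via greedy coloring.

Let $w=(w_0,\dots,w_{r+1})\in V^{r+2}$ be a sequence of vertices, with repetitions allowed. Two positions $i\ne j$ *conflict* if $w_i$ and $w_j$ are equal or adjacent. There are $N_r$ unordered pairs of positions, and we write $c(w)$ for the number of those that conflict.

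LEMMA 2.1. *Every $w\in V^{r+2}$ satisfies $c(w)\ge m_r$.*

*Proof.* Color the positions from left to right, giving each the least nonnegative integer not used on an earlier position in conflict with it. A position of color $k$ conflicts with at least $k$ earlier positions, so $c(w)$ is at least the sum of the colors.

Positions of the same color hold distinct, pairwise nonadjacent vertices, so each color is used at most $\alpha$ times. Listed in increasing order, the colors are therefore termwise at least

$$\underbrace{0,\dots,0}_{\alpha},\ \underbrace{1,\dots,1}_{\alpha},\ \underbrace{2,\dots,2}_{\alpha},\ \dots,$$

and the first $r+2$ terms of this list add up to $m_r$. □

## 3. Expansion of the lifted polynomial.

For $w\in V^{r+2}$, write $z_w=z_{w_0}z_{w_1}\cdots z_{w_{r+1}}$.

LEMMA 3.1. *For all $\lambda\in\mathbb R$ and $r\ge0$,*

$$F^{(r)}_\lambda=\sum_{w\in V^{r+2}}\Big(\frac{\lambda\,c(w)}{N_r}-1\Big)z_w. \tag{1}$$

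*Proof.* Fix two positions. The sum of $z_w$ over all $w$ in which they conflict is $qs^r$, since these two positions contribute the factor $q$ and every other position contributes a factor $s$. Adding over all pairs of positions gives $\sum_w c(w)z_w=N_r\,qs^r$. Together with $\sum_w z_w=s^{r+2}$, this yields (1). □

## 4. Application to the stability number.

### 4.1. A sufficient number of liftings.

The following is [4, Theorem 4.1], with the threshold lowered from $\alpha^2$ to $\alpha^2-1$ as in [8].

THEOREM 4.1. *For every graph $G$ with stability number $\alpha$, one has $\zeta^{(0)}(G)\ge\zeta^{(1)}(G)\ge\cdots$, and*

$$\lfloor\zeta^{(r)}(G)\rfloor=\lfloor\vartheta^{(r)}(G)\rfloor=\alpha\qquad\text{for all } r\ge\alpha^2-1 .$$

*Proof.* Multiplication by $s$ preserves nonnegativity of coefficients, which gives the monotonicity. A polynomial with nonnegative coefficients becomes a sum of squares under $z_i=x_i^2$, so $\vartheta^{(r)}(G)\le\zeta^{(r)}(G)$. If $x$ is the incidence vector of a maximum stable set, then $F_\lambda^{(r)}(x_1^2,\dots,x_n^2)=(\lambda-\alpha)\alpha^{r+1}$, so $\vartheta^{(r)}(G)\ge\alpha$. It remains to show that $\zeta^{(r)}(G)<\alpha+1$ when $r+1\ge\alpha^2$.

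Write $t=a_t\alpha+b_t$, where $a_t=\lfloor t/\alpha\rfloor$ and $0\le b_t<\alpha$. Then

$$(\alpha+1)m_r-N_r=\sum_{t=0}^{r+1}(a_t-b_t). \tag{2}$$

The terms with $t<\alpha^2$ cancel, because $(a_t,b_t)$ runs once through $\{0,\dots,\alpha-1\}^2$. There is at least one further term, and each further term is positive, since $a_t\ge\alpha>b_t$. Hence $N_r<(\alpha+1)m_r$, and in particular $m_r>0$.

Take $\lambda=N_r/m_r$. By Lemma 2.1, every term of (1) has a nonnegative coefficient. Thus $\zeta^{(r)}(G)\le\lambda<\alpha+1$. □

### 4.2. Exact values and the necessary number of liftings.

This subsection is not needed for Theorem 4.1. It shows, by examining a single sequence, that the value of $\lambda$ chosen above is optimal.

THEOREM 4.2 (see [8]). *For every graph $G$ and every $r\ge0$, one has $\zeta^{(r)}(G)=N_r/m_r$, where the quotient is read as $\infty$ if $m_r=0$.*

*Proof.* The inequality $\zeta^{(r)}(G)\le N_r/m_r$ follows from Lemmas 2.1 and 3.1 as before. For the converse, let $w$ run cyclically through a maximum stable set. The earlier positions in conflict with position $t$ are $t-\alpha,t-2\alpha,\dots$, and there are $\lfloor t/\alpha\rfloor$ of them. So $c(w)=m_r$.

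The sequences with monomial $z_w$ are the rearrangements of $w$, and they all have $m_r$ conflicts. By (1), the coefficient of $z_w$ in $F_\lambda^{(r)}$ is a positive multiple of $\lambda m_r-N_r$. Every feasible $\lambda$ therefore satisfies $\lambda m_r\ge N_r$. □

If $r+2=u\alpha+v$ with $0\le v<\alpha$, then $m_r=\alpha\binom u2+uv$, which gives the closed form of [8].

COROLLARY 4.3 (see [4, Theorem 4.2] and [8]). *Let $G$ have stability number $\alpha$, and let $r\ge0$.*

1. *$\zeta^{(r)}(G)$ is finite if and only if $r\ge\alpha-1$.*
2. *$\zeta^{(r)}(G)<\alpha+1$ if and only if $r\ge\alpha^2-1$.*
3. *If $\alpha\ge2$, then $\zeta^{(r)}(G)>\alpha$.*

*Proof.* The first claim holds because $m_r>0$ exactly when $r+1\ge\alpha$.

The "if" part of the second claim is in Theorem 4.1, and it covers all $r$ when $\alpha=1$. If $\alpha\ge2$, the sum (2) vanishes for $r=\alpha^2-2$. Thus $\zeta^{(\alpha^2-2)}(G)=\alpha+1$, and monotonicity gives the "only if" part.

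For the third claim, $t\ge\alpha\lfloor t/\alpha\rfloor$ for all $t$, with strict inequality at $t=1$. So $N_r>\alpha m_r$. □

*Example* 4.1. Let $G$ have four vertices and the single edge $\{1,2\}$, so that $\alpha=3$. Theorem 4.2 gives

$$\zeta^{(6)}(G)=\tfrac{28}{7}=4,\qquad \zeta^{(7)}(G)=\tfrac{36}{9}=4,\qquad \zeta^{(8)}(G)=\tfrac{45}{12}<4 .$$

It is stated in [4, Example 4.3] that $F_3^{(6)}$ has nonnegative coefficients for this graph. In fact the coefficient of $z_1^3z_3^3z_4^2$ is $420-560=-140$. That example plays no role in the main theorem of [4].

*Remark* 4.1. The copositivity of $\alpha(I+A)-ee^T$, from which the proof in [4] starts, is here a consequence. For $r\ge\alpha-1$, Lemmas 2.1 and 3.1 give $q\ge(m_r/N_r)s^2$ on the nonnegative orthant. Since $0\le N_r-\alpha m_r<\alpha(r+2)$, we have $m_r/N_r\to1/\alpha$. Hence $\alpha q\ge s^2$ on the orthant, which is the Motzkin–Straus inequality.

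## 5. Conclusions.

We have derived the lifting bound of de Klerk and Pasechnik, in its sharp form, directly from the definitions. The LP bound of order $r$ is the number of pairs in a sequence of $r+2$ vertices divided by the least possible number of conflicting pairs. Greedy coloring identifies this least number, so that

$$\zeta^{(r)}(G)=\frac{1+2+\dots+(r+1)}{\lfloor 1/\alpha\rfloor+\lfloor 2/\alpha\rfloor+\dots+\lfloor (r+1)/\alpha\rfloor}\qquad(r\ge\alpha-1).$$

The error $\zeta^{(r)}(G)-\alpha$ is thus the sum of the remainders of $0,1,\dots,r+1$ on division by $\alpha$, divided by the sum of the quotients. The two sums agree over the first $\alpha^2$ nonnegative integers, and from then on the sum of the quotients is the larger.
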